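# Sequential Resource Access under a Hard Deadline: A Randomized Approximation Scheme in Õ(N + ε^(−5/2)) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential resource access, a user tries independent unreliable resources one by one, pays for each attempt, and must finish within a horizon $T$. Chen, Giovanidis, Wang and Shan approximate the minimum pseudo-cost within a factor $1+\epsilon$, but their strategy may overrun the horizon by $\delta T$. For $N$ resources with positive costs and integer delays, we give a randomized algorithm that never overruns, attains the factor $1+\epsilon$ with high probability, and uses $\tilde O(N+\epsilon^{-5/2})$ expected real-arithmetic operations. The horizon and the smallest cost enter only through logarithms. The key step shows that an optimal strategy makes little use of low-ranked groups of resources, so these groups can be processed at low precision.

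## I. Introduction

A user has one task and $N$ resources that might execute it. Resource $i$ succeeds with probability $p_i$, costs $c_i$, and takes time $d_i$. She fixes a sequence of resources of total delay at most $T$ and follows it until the first success. Her *pseudo-cost* is the expected amount paid plus the probability that every attempt fails.

Chen, Giovanidis, Wang and Shan [1] introduced this problem as a model of cache access and packet forwarding, and proved it NP-hard. Their main theorem gives an $(\epsilon,\delta)$-optimal strategy, meaning one with pseudo-cost at most $1+\epsilon$ times the optimum and delay at most $(1+\delta)T$. The stated time is $O(N\min\{T^2/(\epsilon c_{min}),1/\delta\})$, where $c_{min}$ is the least cost and the least delay is normalized to 1.

Routine geometric trimming of the dynamic program removes the overrun in time $\tilde O(N^2/\epsilon)$. For Knapsack, much faster schemes are known, with time $\tilde O(N+\epsilon^{-O(1)})$. They regroup items freely and keep few items of each profit. Neither step is directly available here, because the worth of a resource depends on those tried before and after it.

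Our main contribution (Theorem 2) is a randomized scheme with **no overrun and expected time $\tilde O(N+\epsilon^{-5/2})$**, for positive costs and integer delays. Here $\tilde O$ hides a polynomial in $\log(NT/(\epsilon c_{min}))$. For real delays, it gives the guarantee of [1], with high probability, in a time that depends on $1/\delta$ only polylogarithmically. The scheme has three components.

- Partial strategies are pruned when a *mixture* of others nearly dominates them. This takes a square root off the price of extra precision.
- A random perturbation ensures that few resources of large success probability are relevant at any one state.
- The other resources are grouped by the ratio $c_i/p_i$, and each group receives a precision determined by its rank in efficiency.

Section II sets up the model. Section III develops the pruning rule, and Section IV presents the scheme. Section V discusses related work, and Section VI concludes. All proofs are in the Appendix.

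## II. Model and Problem Formulation

### A. Assumptions

Resources are independent and are used at most once. Costs are positive. Except in Corollary 1, the delays and $T$ are positive integers. We count operations on a real RAM with $\exp$, $\ln$, floor and uniform random numbers.

Put
$$\alpha=1/\epsilon,\qquad \nu=c_{min}/2,\qquad \Lambda_0=\ln\frac1{\epsilon c_{min}},\qquad \Lambda=\Big\lceil10\ln\frac{2NT}{\epsilon c_{min}}\Big\rceil .$$
The notation $\tilde O$ hides a fixed power of $\Lambda$, while $O$ and $\Omega$ hide absolute constants. Shrinking $\epsilon$ by a polylogarithmic factor does not change our time bounds. It therefore suffices to prove the ratio $e^{\tilde O(\epsilon)}$. We may also assume that $\alpha$ is a power of 4 and that $\epsilon\le\Lambda^{-c}$ for a large constant $c$. In particular, $\Lambda$ exceeds any constant we need.

### B. Problem Formulation

Let $q_i=1-p_i$. Resource $i$ has *ratio* $r_i=c_i/p_i$ and *hazard* $h_i=-\ln q_i$. Trying it ahead of a strategy of pseudo-cost $y$ gives pseudo-cost
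$$f_i(y)=c_i+q_iy=r_i+q_i(y-r_i).$$
Thus a strategy $\pi=(\pi_1,\dots,\pi_k)$ has pseudo-cost $V(\pi)=f_{\pi_1}\circ\dots\circ f_{\pi_k}(1)$.

**Problem 1.** Minimize $V(\pi)$ subject to $d(\pi)=\sum_jd_{\pi_j}\le T$.

We discard resources with $d_i>T$ or $r_i\ge1$, which never help. All ratios then lie in $[c_{min},1)$. Strategies are built backwards, by *applying* maps $f_i$ to a *state* $y$ that starts at 1. The *sorted order* applies resources by nonincreasing ratio, and $V(S)$ is the value of a set $S$ in that order. We write $h(S)$ for its total hazard. A *fractional* selection $z\in[0,1]^N$ multiplies the hazard and delay of resource $i$ by $z_i$.

### C. Structural Properties

For a selection $S$, possibly fractional, put
$$Q_S(t)=\exp\Big(-\sum_{i\in S,\ r_i\le t}h_i\Big),\qquad G_S(r)=\int_r^1Q_S(t)\,dt .$$
When $H=h(S)$ is finite, we view the sorted order as a continuous process in which resource $i$ runs for time $h_i$. Its *trajectory* satisfies $y(0)=1$ and $y'(u)=-(y(u)-r(u))$ on $[0,H]$, where $r(u)$ is the ratio being applied.

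**Lemma 1 (Structure of $V$).**

1. Let $y$ be at least every ratio in $B$. Among all orders of all subsets of $B$, applying all of $B$ to $y$ in sorted order gives the least state.
2. $V(S)=G_S(0)$, and $V(S\cup\{i\})=V(S)-p_iG_S(r_i)$ for $i\notin S$.
3. $G_S(r)\ge e^{u-H}(y(u)-r)$ for all $u$ and all $r\in[0,1]$. Equality holds if ratio $r$ can be inserted at time $u$ without breaking the sorted order.
4. Suppose each ratio grows by a factor at most $e^\beta$, and each hazard $h$ becomes at least $e^{-\beta}\min(h,\Lambda_0)$, where $\beta\ge0$. Then $V(S)$ becomes at most $e^{\beta(1+\Lambda_0)}(V(S)+\epsilon c_{min})$.

Resources with close ratios almost commute, and locally they behave like Knapsack items.

**Lemma 2 (Close ratios).** Let $B$ have hazard $H_B$ and ratios in $[a,a+\Delta)$, and let $f_B$ apply $B$ in some order. Changing the order changes $f_B(y)$ by at most $H_B^2\Delta$. For $\hat y\ge a+2\Delta$, define the additive *profit*
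$$A(B)=\sum_{i\in B}h_i\,\frac{\hat y-r_i}{\hat y-a}.$$
If $1\le(y-a)/(\hat y-a)\le e^{\bar x}$ with $\bar x\le1$, then
$$|f_B(y)-a-(y-a)e^{-A(B)}|\le2H_B(H_B+\bar x)\Delta .$$

A fractional selection can be made integral at roughly the price of one resource.

**Lemma 3 (Rounding).** Suppose the $k$ fractional coordinates of $z$ have $h_i\le\eta\le1$ and $r_i\ge r$. Put $M=\sum\min(z_i,1-z_i)h_i$, summed over these coordinates. In time $\tilde O(N+k^2)$ one finds a set $S$ with $d(S)\le d(z)$ and
$$V(S)\le V(z)+(e^{\eta(M+1)}-1)G_z(r).$$

## III. Pruning by Mixtures

A *list* consists of pairs $(d,v)$ with an integer delay $d\in[0,NT]$ and a *label* $v>0$. Its *spread* is $\alpha\ln(v_{max}/v_{min})$. A *cell* is an interval $[e^{j\epsilon},e^{(j+1)\epsilon})$ with $j$ an integer. For a random variable $v$, write $\|v\|=(\mathbb E\,v^\alpha)^{1/\alpha}$.

**Definition 1 (Summary).** A sublist is a *$\xi$-summary* if, for every pair $(d,v)$ of the list, some distribution $(d',v')$ on the sublist has $\mathbb E\,d'\le d$ and $\|v'\|\le e^{\epsilon\xi}v$.

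We call $\xi$ the precision. Precisions add when summaries are composed.

**Lemma 4.**

1. A list of spread at most $L$, where $L\ge1$, has a $\xi$-summary of size $\tilde O(1+L/\sqrt\xi)$, computable in near-linear time. For $\xi<1$ it has $\tilde O(\xi^{-1/2})$ pairs per cell.
2. A distribution with $\mathbb E\,d\le T+\frac12$ has in its support a pair with $d\le T$ and label at most $(2T+2)^\epsilon\|v\|$.

The second part is why an expected-delay guarantee suffices for a hard deadline.

A *pool* of precision $\xi$ is an insert-only list stored as a binary counter. Whenever two blocks represent equally many insertions, they are replaced by a $\xi$-summary of their union. The union of the blocks is the pool's *view*. After $\mathrm{poly}(N/\epsilon)$ insertions, the view is an $O(\Lambda\xi)$-summary of everything inserted, with $\tilde O(\xi^{-1/2})$ pairs per cell. An insertion takes amortized time $\tilde O(1)$. Pairs carry pointers from which their strategies are recovered.

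One pool already gives a simple scheme.

**Theorem 1.** Assume positive costs and integer delays, and let $n$ be the largest size of a feasible strategy. A feasible $(1+\epsilon)$-approximate strategy can be found deterministically in time $\tilde O(N\sqrt n/\epsilon)$.

## IV. The Approximation Scheme

### A. Preprocessing

Let $\tau=\epsilon\Lambda^{c_0}$, where the constant $c_0\ge2$ is fixed in the proof of Theorem 2.

**Step 1: classification.** Cap all hazards at $\Lambda_0$, keeping the ratios. A resource is *large* if $h_i>\sqrt\epsilon$, *tiny* if $h_i\le\epsilon$, and *medium* otherwise. The *class* of a large resource is the power of two $\kappa$ with $\kappa/2<p_i\le\kappa$.

**Step 2: perturbation.** Replace the map of each large resource by $\tilde f_i=e^{-\eta_i}f_i$, where the $\eta_i$ are independent exponential variables of mean $\tau\kappa$. If some $\eta_i>\Lambda\tau\kappa$, stop and return the empty strategy.

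**Step 3: discretization.** Round all ratios up to powers of $e^{-\epsilon}$. Split each tiny resource into $d_i$ *shares* of delay 1, with hazard $h_i/d_i$ rounded down to a power of $e^{-\epsilon}$. There are $\tilde O(\alpha^2)$ types of shares, stored with multiplicities.

From now on, $f_i,r_i,h_i,V$ refer to this *working instance*. Medium resources and shares are called *small*. Let $V^*$ be the working optimum. For the analysis, fix a set $S^*$ minimizing
$$\Phi(S)=d(S)+\tfrac12\,(V(S)/V^*)^\alpha$$
over all sets, feasible or not.

**Lemma 5.**

1. $V^*$ is at most $e^{\tilde O(\epsilon)}$ times the original optimum. Any working set $S$, read as a fractional selection of original resources, has original pseudo-cost at most $e^{\tilde O(\epsilon)}V(S)$.
2. $d(S^*)\le T$, $V(S^*)\le(2T+1)^\epsilon V^*$, and $H:=h(S^*)\le\Lambda$.

### B. Decomposing the Reference Strategy

Sort $S^*$ so that, among equal ratios, small resources are applied first. Let $y(u)$ be its trajectory. Let $Y(t)$ be the state after its resources of ratio at least $t$ have been applied. Then $Y(t)\ge\max(t,\nu)$.

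A *node* is a dyadic interval $J=[a,a+\Delta)\subseteq[0,1)$ with $\Delta\ge\epsilon\max(a,\nu)/\Lambda^2$. There are $\tilde O(\alpha)$ nodes, of $O(\Lambda)$ widths. A resource lies in $J$ if its ratio does. Let $X_J$ be the hazard of $S^*$ in $J$. Starting from $[0,1)$, halve an interval whenever
$$(X_J+\sqrt\epsilon)\,\Delta>\epsilon\,Y(a).\tag{1}$$
The final intervals are the *leaves*. The algorithm does not know them.

For a leaf $J$, let $B_J$ be the small resources of $S^*$ in $J$. Let $x_J$ be the least power of two that is at least $\max(\sqrt\epsilon,h(B_J))$. The *ideal states* of $J$ are obtained by starting at $Y(a+\Delta)$, applying $B_J$, and then applying the large resources of $S^*$ in $J$ in order. Write $y_J$ for the ideal state after $B_J$, and $y_i^\circ$ for the one just before a large resource $i$.

**Lemma 6.**

1. There are $\tilde O(\epsilon^{-1/2})$ leaves, all of them nodes. Moreover $\sum_Jx_J=\tilde O(1)$ and $x_J\Delta\le2\epsilon Y(a)$.
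2. The ideal states of $J$ are at least $Y(a)$, and the last is at most $e^{\epsilon X_J}Y(a)$.
3. Only $\tilde O(1)$ leaves have $Y(a+\Delta)<a+2\Delta$. These satisfy $Y(a+\Delta)\le e^{2\epsilon}y_J$.

A leaf is *active* if $B_J\ne\emptyset$ and $Y(a+\Delta)\ge a+2\Delta$.

### C. Large Resources

For each class $\kappa$, draw $\Lambda$ independent samples. Each contains every member of the class independently with probability $\kappa/(4\Lambda)$.

Consider a cell that meets $[\nu,1]$ and has lower end $\hat y$. A member of the class is *eligible* if its original ratio is at most $4\cdot2^{\lceil\log_2\hat y\rceil}$. For a sample $R$, let $\varphi(d)$ be the least value of $\|\tilde f_j(\hat y)\|$ over distributions on eligible $j\in R$ with $\mathbb E\,d_j\le d$. It is $\infty$ if there is no such distribution. We report

- every eligible $i$ with $\tilde f_i(\hat y)\le e^{\tau\kappa}\varphi(d_i)$, and
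- only eligible $i$ with $\tilde f_i(\hat y)\le e^{3\tau\kappa}\varphi(d_i)$.

The *kernel* of the cell is the union of these reports over classes and samples.

**Lemma 7 (Kernels).** Each kernel has expected size $\tilde O(\epsilon^{-5/4})$, and all kernels can be computed in expected time $\tilde O(N+\epsilon^{-9/4})$. With probability $1-O(\Lambda2^{-\Lambda})$, every large $i\in S^*$ lies in the kernel of every cell with $|\ln(\hat y/y_i^\circ)|\le\tau/\Lambda$.

### D. Small Resources

Let $x$ range over the powers of two in $[\sqrt\epsilon,2\Lambda]$, and put $\bar x=\min(x,1)$. The *windows* of $(J,x)$ are the state intervals
$$[\,a+2\Delta e^{j\bar x},\ a+2\Delta e^{(j+1)\bar x}\,),\qquad j=0,1,\dots,$$
with lower end at most 1. A *task* $(J,x,W,\xi)$ asks for the small resources of $J$ to be applied, up to hazard about $x$, to the states in window $W$ at precision $\xi$.

A task will cost about $\alpha^2x^2/\xi$. The uniform choice $\xi=x$ would cost about $\epsilon^{-3}$ in total, so we choose $\xi$ by rank.

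List the small resources of $J$ by decreasing *efficiency* $h_i/d_i$. Let $e_x(J)$ be the efficiency at which their cumulative hazard first reaches $x/4$, or 0 if it never does. Below, $\sigma\in[\nu,1]$, $g$ and $w$ are powers of two.

**Type I tasks.** For all $\sigma,x$ and every node with $a\le\sigma+\Delta$, create a task for every window, with
$$\xi=x\,(1+\sqrt\epsilon\,\sigma/\Delta).$$

**Type II tasks.** Take all $\sigma,g,w,\Delta,x$ with $\epsilon\sigma/\Lambda^2\le\Delta\le g\le\sigma$ and $x/\Lambda^2\le w\le1$. For every multiple $s\in[0,6\sigma]$ of $wg/8$, rank the nodes of width $\Delta$ with $s-a\in[g/2,4g]$ by decreasing $e_x(J)(s-a)$. For the node of rank $\rho$, create a task with
$$\xi=(\sigma/g)\,x\,(1+\rho\sqrt\epsilon)$$
for every window containing a state $y$ with $|\ln\frac{y-a}{s-a}|\le\Lambda^2w$.

**Lemma 8 (Cost of the tasks).** Each triple $(J,x,W)$ occurs in $\tilde O(1)$ tasks. The sum of $x^2/\xi$ over all tasks is $\tilde O(\epsilon^{-1/2})$. The tasks can be listed in time $\tilde O(N+\alpha^2)$.

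The next lemma is the core of the analysis. It shows that these precisions suffice along $S^*$.

**Lemma 9 (Precision budget).** Each active leaf $J$ has a value $\xi_J$ such that $(J,x_J,W,\xi_J)$ is a task for every window $W$ meeting $[Y(a+\Delta),e^{\sqrt\epsilon}Y(a+\Delta)]$, and
$$\sum_{J\text{ active}}\xi_J\Big(\frac{y_J-a}{y_J}+\sqrt\epsilon\Big)=\tilde O(1).$$

The reason is that a leaf of rank $\rho$ has a competitor at distance $\Omega(\rho\Delta)$ that is at least as efficient. Moving some delay to this competitor, and applying it at the right moment, lowers the pseudo-cost. Many such fractional exchanges can be rounded together at the price of about one small resource. Their total gain must therefore be small.

For a task, take $\hat y$ in Lemma 2 to be the lower end of $W$.

**Lemma 10 (Tables).** In total time $\tilde O(N+\epsilon^{-5/2})$, a randomized procedure builds a *table* for every task. A table holds $\tilde O(1+\alpha x/\sqrt\xi)$ sets of small resources of $J$, each of hazard $\tilde O(x)$. Fix a task and a set $B^*$ of small resources of $J$ with $h(B^*)\le x$. With probability $1-\tilde O(\alpha)2^{-\Lambda}$, some distribution $B$ on the table satisfies
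$$\mathbb E\,d(B)\le d(B^*),\qquad\|e^{-A(B)}\|\le e^{\tilde O(\epsilon\xi)}e^{-A(B^*)}.$$

Let $\mathrm{err}=\tilde O(x^2\Delta)$ be the error bound of Lemma 2 for hazards up to this $\tilde O(x)$ bound.

### E. The Algorithm

We keep a pool $\mathcal P(a)$ of precision $\sqrt\epsilon$ for each node endpoint $a$. Its strategies use no small resource of ratio below $a$, and their labels bound their pseudo-costs from above.

To *fetch* an interval from a pool is to take the pairs of its view whose labels lie in the interval. We also take a least-delay pair among those with smaller labels, if there is one, and raise its label to the interval's lower end.

**Algorithm 1.**

1. Preprocess, and compute the kernels, tasks and tables. Insert $(0,1)$ into $\mathcal P(1)$.
2. Sweep a position from 1 down to 0. Handle a large resource at its ratio and a node at its right endpoint, with resources first in case of a tie.
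   - **Large resource $i$.** For each left endpoint $a$ of a node containing $r_i$, fetch from $\mathcal P(a)$ every cell whose kernel contains $i$. After all these fetches, insert $(d+d_i,f_i(v))$ into the same pool for every fetched pair $(d,v)$.
   - **Node $J=[a,a+\Delta)$.** Copy the view of $\mathcal P(a+\Delta)$ into $\mathcal P(a)$. For each task $(J,x,W,\xi)$, fetch $W$ from $\mathcal P(a+\Delta)$ and take a $\xi$-summary of the pairs $(d,v-a)$. For each survivor and each set $B$ in the table, insert into $\mathcal P(a)$ the pair
$$\big(d+d(B),\ \min\{1,\ a+(v-a)e^{-A(B)}+\mathrm{err}\}\big).$$
3. Among the pairs inserted into $\mathcal P(0)$ with $d\le T$, take one of least label. Round its shares in the original instance by Lemma 3. Return the resources by nondecreasing ratio, or the empty strategy if there is no such pair.

**Theorem 2.** Assume positive costs and positive integer delays and horizon, and let $\epsilon\in(0,1)$. Algorithm 1, with the accuracy rescaled as in Section II-A, runs in expected time $\tilde O(N+\epsilon^{-5/2})$. Its output always has delay at most $T$. With probability at least $1-\epsilon/N$, its pseudo-cost is at most $1+\epsilon$ times the optimum.

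**Corollary 1.** For positive costs, positive real delays and $\delta\in(0,1)$, an $(\epsilon,\delta)$-optimal strategy can be found with the same probability in expected time $(N+\epsilon^{-5/2})\log^{O(1)}(2N/(\epsilon\delta c_{min}))$.

| Algorithm | Delay | Time for ratio $1+\epsilon$ |
|---|---|---|
| Chen et al. [1], as stated there | $(1+\delta)T$ | $O(N\min\{T^2/(\epsilon c_{min}),1/\delta\})$ |
| Kapur and Hong [2], run at accuracy $\epsilon c_{min}$ | $T$ | $O(N^3/(\epsilon c_{min}))$ |
| Theorem 1 (deterministic) | $T$ | $\tilde O(N\sqrt n/\epsilon)$ |
| Theorem 2 (randomized) | $T$ | $\tilde O(N+\epsilon^{-5/2})$ |

*Table I. Guarantees for the pseudo-cost. The last two rows assume integer delays.*

## V. Related Work

The model and the ordering by ratio are taken from [1]. The closest other work is the college application problem of Kapur and Hong [2], a budgeted relative of simultaneous search [3]. With prizes $1-r_i$, its objective is the utility $1-V$, which they approximate within $1-\epsilon$ in time $O(N^3/\epsilon)$. Such a guarantee controls $V$ only additively, so it gives no relative bound when $V$ is small. Conversely, our guarantee controls the utility only additively. Wang, Gupta and Williams [4] study minimization objectives for general distributions and obtain bicriteria approximations.

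For Knapsack, time $\tilde O(N+\epsilon^{-2})$ was reached in [5], [6], and subquadratic schemes are now known [7], [8]. These results use additive profits. Treating inefficient items at lower precision is an idea from that literature [5], [9]. Our exchange argument differs in drawing its gain from the order dependence of the objective.

Several tools are borrowed. Summaries are convex Pareto sets [10] in the coordinates $(d,v^\alpha)$, and their square-root size follows classical polygonal approximation [11]. Pools use the logarithmic method [12]. Lemma 7 combines the perturbation idea of Beier and Vöcking [13] with Clarkson–Shor sampling [14]. Lemma 10 uses Bringmann's two-level color coding [15], and Lemma 3 uses pipage rounding [16].

## VI. Conclusion and Perspective

With positive costs and integer delays, sequential resource access has a randomized approximation scheme that meets the deadline exactly and runs in expected time $\tilde O(N+\epsilon^{-5/2})$. The result is asymptotic: the logarithmic factors are large, and we report no experiments. We do not show that the exponent $5/2$ is optimal. Closing the gap to Knapsack and removing the randomness remain open.

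## Appendix: Proofs

### A. Lemmas 1–3

*Lemma 1.* We have $f_i(f_j(y))-f_j(f_i(y))=p_ip_j(r_i-r_j)$, so the sorted order is best. By induction, it maps $y$ to $\int_0^yQ_B(t)\,dt$. This gives parts 1 and 2.

Let $u_0$ be the time at which all ratios above $r$ have been applied. The same formula gives $G_S(r)=e^{u_0-H}(y(u_0)-r)$. While ratio $r$ is applied, $e^{u-H}(y(u)-r)$ is constant and $e^{u-H}$ runs from $Q_S(r)$ to $Q_S(r^-)$. The lines in part 3 are therefore supporting lines of the convex function $G_S$.

For part 4, the new function $Q'$ satisfies $Q'(e^\beta t)\le e^{\beta\Lambda_0}(Q_S(t)+e^{-\Lambda_0})$. Integrate this inequality. ∎

*Lemma 2.* Write $f_B(y)=a+e^{-H_B}(y-a)+\sum_i\omega_i(r_i-a)$. Here $\omega_i$ is $p_i$ times the failure probabilities of the resources applied after $i$, so $h_ie^{-H_B}\le\omega_i\le h_i$. The sum thus lies in $[\beta-H_B^2\Delta,\beta]$, where $\beta=\sum_ih_i(r_i-a)\le H_B\Delta$. This proves the first claim.

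Since $A(B)=H_B-\beta/(\hat y-a)$, the mean value theorem gives
$$(y-a)(e^{-A(B)}-e^{-H_B})=\frac{y-a}{\hat y-a}\,e^{-\zeta}\beta$$
for some $\zeta\in[0,H_B]$. The factor of $\beta$ lies in $[1-H_B,1+2\bar x]$, which proves the second claim. ∎

*Lemma 3.* The multilinear function $F(z)=\int_0^1\prod_{r_i\le t}(1-z_ip_i)\,dt$ equals $V$ on integral vectors. For $h_i\le1$, the bound $e^s\le1+s+s^2$ on $[-1,1]$ gives
$$1-z_ip_i\le\exp\big(-z_ih_i+z_i(1-z_i)h_i^2\big).$$
So the integrand equals $Q_z$ below $r$, and is at most $e^{\eta M}Q_z$ above $r$.

The mixed second derivatives of $F$ are nonnegative. Hence $F$ is concave along any delay-preserving transfer between two fractional coordinates. Move to the better endpoint, and repeat until at most one fractional coordinate remains. Setting it to zero multiplies the integrand above $r$ by at most $e^\eta$. Nothing changes below $r$.

For the running time, integrate the contribution of the integral coordinates once between consecutive fractional ratios. Each evaluation of $F$ then takes time $O(k)$. ∎

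### B. Lemma 4 and Theorem 1

*Lemma 4.* For $\xi\ge1$, cut the range of $\alpha\ln v$ into intervals of length $\xi$, and keep a least-delay pair in each.

For $\xi<1$, treat each cell separately, scaling $v^\alpha$ into $[1,e]$. Let $d_0$ be the least delay. Let $\phi(d)$ be the least $\mathbb E\,v^\alpha$ over distributions of expected delay at most $d$. This lower hull is convex and nonincreasing, with integer breakpoints, so it is linear on $[d_0,d_0+1]$.

On $[d_0+2^j,d_0+2^{j+1}]$, convexity bounds the absolute slope by $2^{1-j}$. Put $k=\lceil\sqrt{2/\xi}\rceil$. Cut this interval into at most $2k$ pieces, each of length at most $2^j/k$ and with interior slope variation at most $2^{1-j}/k$. On each piece the chord exceeds $\phi$ by at most $2/k^2\le\xi$. There are $O(\Lambda)$ values of $j$. Keep the at most two pairs that realize $\phi$ at $d_0$ and at each endpoint of a piece.

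For part 2, integrality and Markov's inequality give $\Pr[d\le T]\ge1/(2T+2)$. Condition on this event. ∎

*Theorem 1.* Start a pool of precision $1/n$ with $(0,1)$. For each resource in sorted order, read the view and then insert $(d+d_i,f_i(v))$ for all its pairs. The view has size $\tilde O(\alpha\sqrt n)$, which gives the time bound.

Follow an optimal strategy. At each of its at most $n$ resources, pass from the current distribution to one on the view. This loses a factor $e^{O(\epsilon\Lambda/n)}$ and does not raise the expected delay. Minkowski's inequality gives $\|f_i(v)\|\le f_i(\|v\|)$, and $f_i(e^\theta y)\le e^\theta f_i(y)$ for $\theta\ge0$. Lemma 4(2) finishes the proof. ∎

### C. Lemmas 5 and 6

*Lemma 5.* Step 2 raises a hazard, and lowers a ratio, by a factor at most $e^{O(\Lambda\tau)}$. Step 3 changes each by a factor at most $e^\epsilon$. All pseudo-costs are at least $\nu$. Part 1 follows from Lemma 1(4), used in both directions.

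Comparison with a working optimum gives $\Phi(S^*)\le T+\frac12$. This bounds $d(S^*)$ and $V(S^*)$. Suppose $H>\Lambda$, and delete a resource $i\in S^*$ of largest ratio. Then $V$ grows by at most $e^{h_i-H}\le\epsilon\nu/(8(T+1))$. The second term of $\Phi$ grows by less than 1, while the first drops by at least 1. This contradicts minimality. ∎

*Lemma 6.* Fix a width $\Delta$. Only $O(\epsilon^{-1/2})$ intervals have $a\le2\Delta/\sqrt\epsilon$. Any other interval satisfying (1) has $X_J>\sqrt\epsilon$, since $Y(a)\ge a$. There are at most $\Lambda/\sqrt\epsilon$ of those.

The root is split. The parent $[b,b+2\Delta)$ of a leaf satisfies $2\Delta(\Lambda+1)>\epsilon\max(b,\nu)$. Since $a\le b+\Delta$, the leaf is a node. The rest of part 1 follows from $x_J\le2(X_J+\sqrt\epsilon)$.

Part 2 follows from Lemmas 1(1) and 2, because $X_J^2\Delta\le\epsilon X_JY(a)$.

For part 3, let $b_1>b_2>\cdots$ be the right endpoints of such leaves of width $\Delta$. Then $Y(b_k)\ge b_{k+2}+2\Delta$, while $Y(b_{k+2})<b_{k+2}+\Delta$. So $S^*$ has hazard at least $\ln2$ in $[b_{k+2},b_k)$, and there are $O(\Lambda)$ such leaves per width. For each, $Y(a+\Delta)-y_J\le2\Delta X_J\le2\epsilon y_J$. ∎

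### D. Lemma 7

We use the following *search tree*, here and in Lemma 10. Given resources carrying affine functions, order them by delay in a balanced tree, and store the lower envelope at each vertex. This takes near-linear time. Given an argument, a threshold and a delay interval, we can then list, in order of delay, the resources whose value is at most the threshold. This takes time $\tilde O(1)$ per query and per resource listed.

*Computation.* Build trees for each class and each sample, for each of the $O(\Lambda)$ eligibility bounds. Before perturbation, the logarithms of the eligible values at $\hat y$ span an interval of length $O(\Lambda\kappa)$. Indeed, the values lie in $[(1-\kappa)\hat y,(1+8\kappa)\hat y]$ and in $[\nu/2,1]$. Hence $\tilde O(\alpha)$ thresholds, with successive quotient $e^{\tau\kappa}$, cover the perturbed values.

For each threshold, find the least-delay eligible sample member whose value is at most the threshold. The lower hull of these members, in the coordinates $(d,v^\alpha)$, gives $\varphi$ within a factor $e^{\tau\kappa}$. Rounding up to thresholds gives a step function between $\varphi$ and $e^{2\tau\kappa}\varphi$. One listing query per step produces the report.

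*Size.* We bound the expectation without the stopping rule of Step 2, which only reduces the work. Let $\varphi_{-i}$ be defined from $R\setminus\{i\}$, so that $\varphi\le\varphi_{-i}$. For eligible $i$, consider the events
$$E_i:\ \tilde f_i(\hat y)\le e^{3\tau\kappa}\varphi_{-i}(d_i),\qquad F_i:\ \tilde f_i(\hat y)\le e^{-2\tau\kappa}\varphi_{-i}(d_i).$$
A reported resource satisfies $E_i$. Conditioning on everything except $\eta_i$, the exponential law gives $\Pr[F_i]\ge e^{-5}\Pr[E_i]$.

If $i\in R$ and $F_i$ holds, then $i$ belongs to every $\alpha\tau\kappa$-summary of the eligible pairs $(d_j,\tilde f_j(\hat y))$, $j\in R$. Their expected spread is $\tilde O(\alpha\kappa)$, and $\alpha\tau\kappa\ge\kappa$. By Lemma 4, the expected number of such $i$ is $\tilde O(\alpha\sqrt\kappa)$. Since $F_i$ is independent of the event $i\in R$,
$$\sum_i\Pr[E_i]=\tilde O(\alpha/\sqrt\kappa)=\tilde O(\epsilon^{-5/4}),$$
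where we used $\kappa\ge\sqrt\epsilon/2$. There are $\tilde O(\alpha)$ cells, which gives the time bound.

*Membership.* The set $S^*$ is independent of the samples and has at most $2\Lambda/\kappa$ members in class $\kappa$. Each sample misses it with probability at least $1/2$. Assume every class has such a sample.

Let $i\in S^*$ be large, of class $\kappa$, and in leaf $J$. It is eligible, because $r_i\le(1+\sqrt\epsilon)Y(a)$ and $Y(a)\le y_i^\circ$. Suppose it is not reported. Then some distribution on eligible $j\notin S^*$ has
$$\mathbb E\,d_j\le d_i,\qquad\|\tilde f_j(\hat y)\|<e^{-\tau\kappa}\tilde f_i(\hat y).$$

Let $y_i$ be the true state of $S^*$ just before $i$, and put $\bar y=\min(y_i,y_i^\circ)$. Lemmas 1(1) and 2 give $y_i^\circ\le y_i+X_J^2\Delta\le(1+\epsilon\Lambda)y_i$. Hence $|\ln(\bar y/\hat y)|\le2\tau/\Lambda$.

For eligible $j$ and $y$ between $\bar y$ and $\hat y$, we have $p_jr_j/f_j(y)=O(\kappa)$. Thus $d\ln f_j/d\ln y=1-O(\kappa)$, and rounding the ratio changes $\ln f_j$ by $O(\epsilon\kappa)$. It follows that
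$$\|f_j(\bar y)\|\le e^{-\tau\kappa/2}f_i(\bar y).\tag{2}$$

Put $S=S^*\setminus\{i\}$. By Lemma 1(1), the trajectory $y_S$ of $S$ passes through $\bar y$ at some time $\bar u$ between the former position of $i$ and the end of $J$. Put $Q=e^{\bar u-h(S)}$ and $C=V(S)-Q\bar y$. Lemma 1(2,3) gives $C\ge0$ and
$$V(S\cup\{j\})\le C+Qf_j(\bar y).$$

Between the position of $i$ and $\bar u$, the function $e^{u-h(S)}(y_S(u)-r_i)$ has derivative at least $-Q\Delta$. It starts at $G_S(r_i)$, so $G_S(r_i)\le Q(\bar y-r_i)+QX_J\Delta$. Since $p_i\le2\kappa$ and $X_J\Delta\le\epsilon Y(a)\le\epsilon f_i(\bar y)$,
$$V(S^*)\ge C+(1-2\kappa\epsilon)\,Qf_i(\bar y).$$
By (2) and Minkowski's inequality, $\|V(S\cup\{j\})\|<V(S^*)$. Hence $\mathbb E\,\Phi(S\cup\{j\})<\Phi(S^*)$, a contradiction. ∎

### E. Lemma 8

The parameters $\sigma,g,w,\Delta,x$ take $\tilde O(1)$ values, so fix them.

In Type I there are at most $\sigma/\Delta+2$ nodes, each with $\tilde O(1/x)$ windows. Their contribution to $\sum x^2/\xi$ is
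$$\tilde O\Big(\frac{\sigma/\Delta+2}{1+\sqrt\epsilon\,\sigma/\Delta}\Big)=\tilde O(\epsilon^{-1/2}).$$

In Type II there are $O(\sigma/(wg))$ values of $s$, and each ranked node receives $\tilde O(w/x)$ windows. The contribution is
$$\tilde O\Big(\frac\sigma{wg}\cdot\frac wx\cdot\frac{gx}\sigma\sum_\rho\frac1{1+\rho\sqrt\epsilon}\Big)=\tilde O(\epsilon^{-1/2}).$$

For a fixed node, the values $\ln(s-a)$ are $\Omega(w)$ apart. A window has length $\bar x\le\Lambda^2w$ on this logarithmic scale, so it is selected $\tilde O(1)$ times.

Each resource or share type lies in $O(\Lambda)$ nodes, so all $e_x(J)$ are computed in time $\tilde O(N+\alpha^2)$. The number of values $s$, and the total length of the rankings, are $\tilde O(\alpha/w)=\tilde O(\alpha^{3/2})$. ∎

### F. Lemma 9

Let $J=[a,a+\Delta)$ be active, with parent $P=[b,b+2\Delta)$, and put $x=x_J$. Let $\sigma$ be the power of two in $[Y(b),2Y(b))$. Then $a\le\sigma+\Delta$, and (1) for $P$ gives
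$$\epsilon\sigma/\Delta<4(X_P+\sqrt\epsilon)\le8\Lambda.\tag{3}$$
Let $u_J$ be the time at which the last resource of $B_J$ ends in $S^*$. Put
$$\gamma=\min(\sigma,\ y(u_J)-a),\qquad K=\Lambda^2/\sqrt\epsilon .$$

**Step 1: $(y_J-a)/y_J=O(\gamma/\sigma)$.** This is clear if $\gamma\ge\sigma/4$. Otherwise $Y(a)-a\le\gamma<Y(a)/2$, so $Y(a)<2a$.

If the resources of $S^*$ in $J$ all have one ratio, then $y_J=y(u_J)$, since small resources come first. If they have at least two ratios, then $\Delta\ge\epsilon a$, so $X_J\le\epsilon Y(a)/\Delta<2$. In that case $y_J-a\le Y(a+\Delta)-a\le e^2\gamma$. In both cases the claim follows from $y_J\ge\sigma/2$.

It remains to choose the tasks and bound $\sum_J\xi_J(\gamma/\sigma+\sqrt\epsilon)$.

**Step 2: leaves with $\gamma\le K\Delta$ or $x\le K\epsilon$.** Use Type I. By (3), $\xi_J\sqrt\epsilon=\tilde O(x)$. Also $\xi_J\gamma/\sigma\le x+x\sqrt\epsilon\,\gamma/\Delta$. The last term is at most $\Lambda^2x$ if $\gamma\le K\Delta$, and at most $4\Lambda^2(X_P+\sqrt\epsilon)$ if $x\le K\epsilon$. Parents of one width are disjoint, so these bounds sum to $\tilde O(1)$.

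**Step 3: Type II tasks for the other leaves.** Now $\gamma>K\Delta$ and $x>\Lambda^2\sqrt\epsilon$. In particular $h(B_J)>x/2$. As $\sigma>K\Delta$, (3) gives $X_P\ge\epsilon\sigma/(8\Delta)$.

Choose powers of two $g\in(\gamma/2,\gamma]$ and $w\in(X_P/(16\Lambda),X_P/(8\Lambda)]$. Then
$$\frac x{\Lambda^2}\le w\le\frac18,\qquad\frac{w\Delta}g\ge\frac\epsilon{128\Lambda},\qquad\frac{\sqrt\epsilon\,\sigma}g\le\frac{16X_P}{\Lambda^2}\le1.\tag{4}$$

Since $Y(b)\le\sigma$, there is a time $u_1\ge u_J$, within the time interval of $P$, at which $y(u_1)-a=\gamma$. Choose a subinterval $[u^-,u^+]$ of that time interval which has length $w$ and contains $u_1$.

Ratios in $P$ differ from $a$ by at most $2\Delta\le2\gamma/K$. So on $[u^-,u^+]$ the gap $y-a$ stays in $[0.8\gamma,1.2\gamma]$ and falls by at least $wg/2$. Hence some multiple $s$ of $wg/8$ satisfies
$$y(u^+)+wg/8\ \le\ s\ \le\ y(u^-)-wg/8.\tag{5}$$
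We have $s-a\in[g/2,4g]$ and $s\le6\sigma$. Let $\rho$ be the rank of $J$ for these parameters, and let $\xi_J$ be the corresponding precision.

We check that the required windows have tasks. From the start of $J$ to time $u_1$, the quantity $\ln(y-a)$ falls by at most $2X_P$. Also $|\ln((s-a)/\gamma)|\le2w$. Multiplying $Y(a+\Delta)$ by $e^{\sqrt\epsilon}$ raises $\ln(y-a)$ by at most $6\sqrt\epsilon\,\sigma/g\le X_P$. The total is at most $\Lambda^2w$, as required.

By (4), $\xi_J(\gamma/\sigma+\sqrt\epsilon)\le3x(1+\rho\sqrt\epsilon)$. Leaves with $\rho\le K$ therefore contribute $\tilde O(1)$.

Divide the leaves with $\rho>K$ into families according to their width, their side as a child, and the power of two $\Gamma$ with $\Gamma\le e^{u^+-H}g<2\Gamma$. There are $\tilde O(1)$ families, and the parents within one family are disjoint. It suffices to prove, for one family, that
$$\sum_Jx\rho\sqrt\epsilon=O(\Lambda^4).\tag{6}$$

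**Step 4: partners.** Give each $J$ in the family a distinct partner $J'=[a',a'+\Delta)$ that is ranked ahead of it and satisfies
$$|a'-a|\ge\rho\Delta/4,\qquad X_{J'}\le x/16.$$
Such a choice exists. Of the $\rho-1$ candidates, at most $\rho/2$ are too close. At most $16\Lambda/x\le\epsilon^{-1/2}$ carry too much hazard. At most $\epsilon^{-1/2}$ are already taken, since each leaf in the family carries hazard above $\Lambda^2\sqrt\epsilon/2$.

The set $B_J$ contains hazard at least $x/4$ of efficiency at most $e_x(J)$. The node $J'$ contains small resources outside $S^*$, of hazard at least $3x/16$, with efficiency at least $e_x(J')$. Put $\lambda=(s-a)/(s-a')\in[1/8,8]$. The ranking gives $e_x(J')\ge\lambda e_x(J)>0$. So removing hazard $m$ from the first supply frees enough delay to add hazard $\lambda m$ from the second.

We treat all added resources as having ratio $r'=a'+\Delta$, which can only increase the pseudo-cost. Recall that no set of delay at most $d(S^*)$ has pseudo-cost below $V(S^*)$.

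**Step 5: $G_{S^*}(r)=O(\Gamma)$ at all ratios involved.** The resources of $B_J$ end by time $u^+$. By Lemma 1(3) and monotonicity of $G_{S^*}$, their ratios satisfy $G_{S^*}(r)\le6\Gamma$.

For $r'$, remove whole resources of total hazard in $[16\sqrt\epsilon,17\sqrt\epsilon]$ from the first supply. Add whole resources of total hazard in $[\sqrt\epsilon,2\sqrt\epsilon]$ from the second. The delay does not grow. By Lemma 1(2), $V$ changes by at most
$$O(\sqrt\epsilon)\,\Gamma-(1-e^{-\sqrt\epsilon})\,G_{S^*}(r').$$
This cannot be negative, so $G_{S^*}(r')=O(\Gamma)$.

**Step 6: the gain from one fractional exchange.** Take $m=x/\Lambda^3\le w/\Lambda$. Remove hazard $m$ and add hazard $\lambda m$. Insert the addition at time $u^-$ if $r'>b$, and at time $u^+$ if $r'<b$.

While the addition runs, $\ln(y-b)$ falls at rate $\psi(y)=(y-r')/(y-b)$. We have
$$\lambda\psi(s)\ge1-O(\Delta/g),\qquad\psi(y)-\psi(s)=\frac{(r'-b)(y-s)}{(y-b)(s-b)}.$$
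Suppose the addition starts within $O(mg)$ of the original state at its insertion time. It moves the state by $O(mg)$. By (5), throughout the addition $|y-s|\ge wg/16$, and $y-s$ has the sign of $r'-b$.

Moreover, $|r'-b|\ge\rho\Delta/5$, both factors in the denominator are $\Theta(g)$, and $w\rho\ge\Lambda^2$. The addition therefore multiplies $y-b$ by at most $e^{-m(1+\zeta)}$, where $\zeta=c_1w\rho\Delta/g\le1$ for an absolute constant $c_1>0$.

Removing hazard $m$ before time $u^+$ multiplies $y(u^+)-b$ by at most $e^m$. Indeed,
$$y(u)-b=e^{-u}(1-b)+\int_0^ue^{t-u}(r(t)-b)\,dt .$$
All terms are nonnegative up to time $u^+$. The removal deletes some terms and multiplies the others by at most $e^m$.

If $r'<b$, perform the removal first. By monotonicity we may assume it multiplies $y(u^+)-b$ by exactly $e^m$. After the addition, this quantity is at most $e^{-m\zeta}(y(u^+)-b)$.

If $r'>b$, perform the addition first. Originally $y(u^+)-b=e^{-w}(y(u^-)-b)+\beta$ with $0\le\beta\le2\Delta$, and the addition affects only the first term. The removal bound still applies, because $r'>b$. The result is at most $e^{-m\zeta}(y(u^+)-b)+O(m\Delta)$.

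Since $w\rho\ge\Lambda^2$, in both cases the state at $u^+$ falls by $\Omega(mw\rho\Delta)$.

**Step 7: all exchanges together.** Perform the exchanges of the family from the latest parent to the earliest. Each then acts on an unchanged initial part of the trajectory. The total hazard added or removed is at most $9\sum m\le18/\Lambda^2$. So a decrease at time $u^+$ reaches the final state with a factor at least $e^{u^+-H}/2$. Sorting only helps, and we obtain a fractional $z$ with $d(z)\le d(S^*)$ and
$$V(z)\le V(S^*)-\Omega(\Gamma)\sum_Jmw\rho\Delta/g .$$

Apply Lemma 3 with $\eta=\sqrt\epsilon$ and $M\le1$. By Step 5 and $G_z\le2G_{S^*}$, rounding loses $O(\sqrt\epsilon\,\Gamma)$. The rounded set cannot beat $S^*$, so
$$\sum_Jmw\rho\Delta/g=O(\sqrt\epsilon).$$
With (4) and $m=x/\Lambda^3$, this is (6). ∎

### G. Lemma 10

Represent a set $B$ by the pair $(d(B),e^{-A(B)})$. To *join* lists on disjoint resources, form all pairwise unions and take a summary. Norms of independent products multiply, so the errors of joins add.

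*Medium resources.* Fix $x$ and a hazard range $(\kappa/2,\kappa]$ with $\kappa$ a power of two. Assign these resources uniformly at random to $k=x/\kappa\le\alpha x$ groups. The set $B^*$ has at most $2k$ of them. Except with probability $k2^\Lambda/\Lambda!$, it has at most $\Lambda$ in every group.

Color the resources $\Lambda$ times independently, with $\Lambda^2$ colors. Except with probability $k2^{-\Lambda}$, every group has a coloring that gives distinct colors to its members of $B^*$.

These random choices are shared by all tasks with the same $x$. Build a search tree for the functions $-h_i(\hat y-r_i)$ on each nonempty intersection of a node, a group and a color. Each resource lies in $\tilde O(1)$ trees.

For a task, the list of one color within one group contains the empty set. For every multiple of $\epsilon\xi/k$ up to $\kappa$, it also contains a least-delay resource with at least that profit, if one exists. This takes $\tilde O(k+k\alpha x/\xi)$ queries in all.

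Summarize these lists and join them within each coloring, at precision $\xi/k$. Take the union over colorings. Then join the groups along a balanced binary tree, using precision $j\xi/k$ for a list that covers $j$ groups.

Such a list has spread $\tilde O(\alpha j\kappa)$, so its squared size is $\tilde O(1+j\alpha^2x^2/(k\xi))$. Each level of the tree costs $\tilde O(k+\alpha^2x^2/\xi)$ and contributes total precision $\tilde O(\xi)$. Every set built has hazard at most $k\Lambda^2\kappa=\Lambda^2x$.

*Shares.* Sort the share types of $J$ by decreasing profit. For every multiple of $\epsilon\xi$ up to $x$, take the shortest prefix that reaches it, if one exists. Shares have unit delay, so this prefix has the least delay for that profit. Each share has profit at least half its hazard, so the prefix has hazard at most $2(x+\epsilon)$. Summarize this list and join it with the $O(\Lambda)$ medium lists, at precision $\xi$.

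*Total time.* A task costs $\tilde O(\alpha x+\alpha^2x^2/\xi)$, plus the sorting of share types. By Lemma 8 there are $\tilde O(\alpha/x)$ tasks for each $x$, and these costs sum to $\tilde O(\alpha^{5/2})$. Each of the $\tilde O(\alpha^2)$ share types is sorted in $\tilde O(\sqrt\alpha)$ tasks, which gives the same bound. ∎

### H. Theorem 2 and Corollary 1

*Validity.* A large resource is applied only to pairs created before its turn. The small resources of a strategy come from disjoint nodes. Hence no resource is repeated. By Lemma 2 and monotonicity, labels bound pseudo-costs from above, and they lie in $[\nu,1]$.

Take the shares of each type resource by resource. Then each node leaves at most one tiny resource partly used. Lemma 3 applies with $k=\tilde O(\alpha)$, $\eta=\epsilon$ and $M=\tilde O(1)$. The final rounding keeps the delay at most $T$ and loses a factor $e^{\tilde O(\epsilon)}$.

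*Time.* Store each pool block by label, with prefix minima of the delays. Fetching a cell then takes time $\tilde O(\epsilon^{-1/4})$. By Lemma 7, the large resources cost $\tilde O(N+\epsilon^{-1}\epsilon^{-5/4}\epsilon^{-1/4})$ in expectation.

Each view has size $\tilde O(\epsilon^{-5/4})$. By Lemma 8, copying and fetching at nodes therefore cost $\tilde O(\epsilon^{-9/4})$. A task inserts $\tilde O(1+\alpha^2x^2/\xi)$ pairs, because its fetched pairs $(d,v-a)$ have spread at most $\alpha x$. With Lemmas 8 and 10, the total is $\tilde O(N+\epsilon^{-5/2})$.

*Approximation.* Assume that Step 2 does not stop, that the event of Lemma 7 holds, and that Lemma 10 holds for each $B_J$ in the tasks of Lemma 9. These sets are independent of the random groups and colors. By the choice of $\Lambda$, the total failure probability is at most $\epsilon/N$.

Go through the leaves from right to left. In each, take one step for $B_J$ and then one for each large resource, breaking ties as the sweep does. There are $\tilde O(\epsilon^{-1/2})$ steps. We maintain a distribution on pairs inserted into the current pool, with
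$$\|v\|\le e^\theta y^\circ,$$
where $y^\circ$ is the current ideal state. Start with $\theta=\epsilon\Lambda$.

We show by induction that $\theta\le\epsilon\Lambda^{c_2}$, for an absolute constant $c_2\ge2$. None of the increments below depends on $\tau$, so we may set $c_0=c_2+2$. Then $\theta+\epsilon\Lambda+\epsilon\le\tau/\Lambda\le\sqrt\epsilon$.

Each step begins with three operations.

1. Pass to a distribution on the view. This adds $O(\Lambda\epsilon^{3/2})$ to $\theta$.
2. Condition on $v\le e^{\theta+\epsilon\Lambda}y^\circ$. By Markov's inequality, this removes probability at most $e^{-\Lambda}$. It does not raise the norm, and it multiplies the expected delay by at most $(1-e^{-\Lambda})^{-1}$.
3. If the step uses fetching, consider the cell or window containing $y^\circ$. Replace every pair below it by the raised pair of its fetch. Delays do not grow, and the new label is at most $\max(v,y^\circ)$. Since $\theta\ge\epsilon\Lambda$, this adds at most $\epsilon e^{-\Lambda}$ to $\theta$.

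For a large resource $i$, Lemma 7 shows that the algorithm applies $i$ to every remaining pair. As in Theorem 1, this adds nothing to $\theta$.

For an inactive leaf, use the copy operation. By Lemma 6(3), these steps add $\tilde O(\epsilon)$ in total.

For an active leaf, Lemma 9 provides a task for every remaining pair. Given its label $v$, draw a survivor of the summary and a table set independently. By Lemma 9, $\epsilon\xi_J=\tilde O(\sqrt\epsilon)$. Lemmas 2 and 10, with Minkowski's inequality, bound the conditional norm of the new label by
$$f_{B_J}(v)+\tilde O(\epsilon\xi_J)\,\big(f_{B_J}(v)-a\big)+O(\mathrm{err}).$$
Here $f_{B_J}(v)\le e^{\sqrt\epsilon}y_J$, and $\mathrm{err}=\tilde O(\epsilon x_J)\,y_J$ by Lemma 6. So $\theta$ grows by
$$\tilde O(\epsilon)\Big[\xi_J\Big(\frac{y_J-a}{y_J}+\sqrt\epsilon\Big)+x_J\Big].$$
The expected delay grows by at most $d(B_J)$.

At the end of each leaf, reset the ideal state to $Y(a)$. By Lemma 6(2), this adds $\epsilon X_J$ to $\theta$.

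By Lemmas 6 and 9, all increments sum to $\tilde O(\epsilon)$, which closes the induction. The final distribution, on pairs inserted into $\mathcal P(0)$, satisfies
$$\|v\|\le e^{\tilde O(\epsilon)}V(S^*),\qquad\mathbb E\,d\le(1-e^{-\Lambda})^{-\tilde O(\epsilon^{-1/2})}\,T\le T+\tfrac12 .$$
Lemmas 4(2) and 5 give the ratio $e^{\tilde O(\epsilon)}$ in the original instance. Rescaling $\epsilon$ proves Theorem 2. ∎

*Corollary 1.* Run Theorem 2 with delays $\lceil d_iN/(\delta T)\rceil$ and horizon $\lfloor N/\delta\rfloor+N$. Every originally feasible strategy stays feasible. Every strategy feasible in the new instance has original delay at most $(1+\delta)T$. ∎
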